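# Implicit bias of least-squares mirror flow: one short proof for interior and boundary limits

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Context & motivation · 2 Mirror flow for least-squares · 3 Application: hypentropy and matrix entropy · 4 Ablations and comparison · 5 Conclusion · References · A Minor technical lemma

## 1 Context & motivation

A regression problem with more parameters than samples has many solutions, and the training algorithm decides which one is returned. For several simple networks, gradient flow on the weights amounts to a mirror flow on a linear predictor [Woodworth et al., 2020, Robin, 2021]. Describing what such a network learns then means finding the limit of that flow.

### 1.1 Implicit bias and Bregman projections

Gunasekar et al. [2018] showed that if mirror descent converges to an interpolator, then the limit is the Bregman projection of the initialization onto the set of interpolators. The main theorem of Robin [2021] removes the convergence assumption for the least-squares flow. It has an *interior form* (Theorem 2.2 there), where some minimizer lies in the open domain of the potential. It also has an *extended form* (Theorem 2.3 there), where the potential is continuous up to the boundary and all minimizers may lie on that boundary. The report's convergence speeds and its application to two-layer networks rest on this theorem.

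The usual proof extracts a limit point, shows that the divergence between this point and the trajectory decreases to zero, and then identifies the point. Related convergence results appear in Alvarez et al. [2004], in Chou et al. [2022] for the orthant, and in Vega et al. [2026] for potentials defined on the whole space. At the boundary, the second step needs a continuity property of the divergence which, among compact domains, holds only on polytopes [Pauwels, 2023].

The closest precedent for our argument comes from inverse problems. For Landweber iterations with a uniformly convex penalty and a solvable equation, Jin and Wang [2013] observed that the quantity to control is the pairing of the dual iterate with the primal error. They bound it by a sum of residuals, along a subsequence of smallest residuals, in the manner of Hanke et al. [1995]. We borrow this idea.

### 1.2 Choice of focus for this note

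We prove both forms at once by estimating the function that the projection minimizes. For every minimizer $b$ of the loss, we show that
$$D_\phi(\beta_t,\beta_0)\le D_\phi(b,\beta_0)+o(1).$$
This one inequality bounds the trajectory, shows that a projection exists, and makes every limit point a projection. No theory of Bregman projections is needed, nor any coercivity or boundary continuity of $D_\phi$ in its second argument.

The extended form needs one qualification. It speaks of the unique projection, but its hypotheses allow there to be no projection, or several (Section 4.2). We prove convergence in every case where that unique projection exists. The interior form is proved exactly as stated.

## 2 Mirror flow for least-squares

Let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $F(\beta)=\frac12\|X\beta-y\|^2$, with the Euclidean norm. Let $\mathcal D\subseteq\mathbb R^d$ be nonempty, open and convex. The potential $\phi:\mathcal D\to\mathbb R$ is of Legendre type: it is strictly convex and differentiable, and $\|\nabla\phi\|\to\infty$ along every sequence converging to a point of $\partial\mathcal D$. We assume $\nabla\phi(\mathcal D)=\mathbb R^d$. The mirror flow from $\beta_0\in\mathcal D$ is the curve $(\beta_t)_{t\ge0}$ in $\mathcal D$ satisfying
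$$\frac{\mathrm d}{\mathrm dt}\nabla\phi(\beta_t)=-\nabla F(\beta_t)=-X^\top(X\beta_t-y).\tag{1}$$
Lemma A.1 checks that it is well defined.

We use two textbook facts.

- Setting $\phi(z)=\liminf_{\beta\to z}\phi(\beta)$ on $\partial\mathcal D$ gives a convex, lower semicontinuous function $\bar{\mathcal D}\to\mathbb R\cup\{+\infty\}$ [Rockafellar, 1970, Thm. 7.4]. It is the continuous extension whenever one exists.
- The map $\nabla\phi:\mathcal D\to\mathbb R^d$ is a homeomorphism, whose inverse is the gradient of the convex conjugate $\phi^*$ [Rockafellar, 1970, Thm. 26.5]. In particular, $t\mapsto\beta_t$ is continuous.

For $z\in\bar{\mathcal D}$ and $\beta\in\mathcal D$, the Bregman divergence is $D_\phi(z,\beta)=\phi(z)-\phi(\beta)-\langle\nabla\phi(\beta),z-\beta\rangle\ge0$.

### 2.1 Implicit bias of the flow

**Definition 2.1.** *The divergence from initialization, the set of minimizers, and the set of Bregman projections of $\beta_0$ are*
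$$h=D_\phi(\cdot,\beta_0),\qquad S=\arg\min_{\bar{\mathcal D}}F,\qquad P=\arg\min_S h.$$

We begin with the classical mirror descent inequality, see e.g. Bubeck [2015, Chap. 4].

**Lemma 2.2** (Mirror descent inequality)**.** *If $\phi(z)<\infty$ and $0\le s\le t$, then*
$$\int_s^t\big(F(\beta_\tau)-F(z)\big)\,\mathrm d\tau\le D_\phi(z,\beta_s).$$
*Consequently, $t\mapsto F(\beta_t)$ is non-increasing.*

*Proof.* With $\gamma_t=\nabla\phi(\beta_t)$, we have $D_\phi(z,\beta_t)=\phi(z)+\phi^*(\gamma_t)-\langle\gamma_t,z\rangle$. The chain rule and the convexity of $F$ give
$$\frac{\mathrm d}{\mathrm dt}D_\phi(z,\beta_t)=\langle\nabla F(\beta_t),z-\beta_t\rangle\le F(z)-F(\beta_t).\tag{2}$$
Integrating and using $D_\phi\ge0$ proves the inequality.

Now fix $t$, choose $s$ minimizing $F(\beta_s)$ over $[0,t]$, and take $z=\beta_s$. The integrand is continuous and nonnegative, and its integral is at most $0$. It therefore vanishes at $\tau=t$, so $F(\beta_t)=\min_{\tau\le t}F(\beta_\tau)$. □

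**Theorem 2.3** (Implicit bias)**.** *Suppose that $\phi$ is finite at some point of $S$.*

*(i) The flow is bounded and all its limit points lie in $P$. In particular $P\neq\emptyset$, and $\beta_t\to\beta^*$ whenever $P=\{\beta^*\}$.*

*(ii) If $S$ meets $\mathcal D$, then $P=\{\beta^*\}$ with $\beta^*\in\mathcal D$.*

*Proof.* Fix any $b\in S$ with $h(b)<\infty$. By Lemma 2.2, the excess loss $\varepsilon_t=F(\beta_t)-F(b)\ge0$ is non-increasing and integrable on $\mathbb R_+$, so it tends to $0$.

Put $v=Xb-y$ and $e_t=X(\beta_t-b)$. Since $b$ minimizes $F$ on the segment $[b,\beta_t]$, we have $\langle v,e_t\rangle\ge0$. As $\varepsilon_t=\langle v,e_t\rangle+\frac12\|e_t\|^2$, this gives $\|e_t\|^2\le2\varepsilon_t$. By (1), $\nabla h(\beta_t)=-X^\top\int_0^t(v+e_s)\,\mathrm ds$, and hence
$$\langle\nabla h(\beta_t),\beta_t-b\rangle=-\int_0^t\langle v+e_s,e_t\rangle\,\mathrm ds\;\le\;2\int_0^t\sqrt{\varepsilon_s\varepsilon_t}\,\mathrm ds\;=:\;\eta_t.$$
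The last integrand is at most $\varepsilon_s$, and it tends to $0$ as $t\to\infty$ for each fixed $s$. Thus $\eta_t$ is bounded, and $\eta_t\to0$ by dominated convergence. Since $h$ lies above its tangent at $\beta_t$, we obtain
$$h(\beta_t)+\langle\nabla h(\beta_t),z-b\rangle\le h(z)+\eta_t\qquad\text{for all }z\in\bar{\mathcal D}.\tag{3}$$

(i) Taking $z=b$ gives $h(\beta_t)\le h(b)+\eta_t$. The convex function $h$ vanishes at $\beta_0$ and has a positive minimum on a small sphere around $\beta_0$, so it grows at least linearly outside that sphere. The flow is therefore bounded. Any limit point $x$ lies in $S$ because $\varepsilon_t\to0$, and satisfies $h(x)\le h(b)$ by lower semicontinuity. As $b$ was arbitrary, $x\in P$.

(ii) Choose $b\in S\cap\mathcal D$ and a closed ball $B\subseteq\mathcal D$ with center $b$ and radius $\rho>0$. Maximizing over $z\in B$ in (3), and using $h\ge0$, gives $\rho\|\nabla h(\beta_t)\|\le\max_Bh+\eta_t$. So $\nabla\phi(\beta_t)$ is bounded, and no limit point lies on $\partial\mathcal D$. By (i), $P$ contains a point $\beta^*\in\mathcal D$. A second point of $P$ would make $h$ constant on a segment starting at $\beta^*$, contradicting strict convexity on the open set $\mathcal D$. □

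Both forms of the theorem of Robin [2021] can now be read off. In that report, $S$ is written $\arg\inf_{\mathcal D}F$ and $S\cap\mathcal D$ is written $\arg\min_{\mathcal D}F$.

- *Interior form.* If $S\cap\mathcal D\ne\emptyset$, then the flow converges to a point of $\mathcal D$ that uniquely minimizes $D_\phi(\cdot,\beta_0)$ over $S$, and hence over $S\cap\mathcal D$.
- *Extended form.* If $\phi$ extends continuously to $\bar{\mathcal D}$, then it is finite on $S$. By (i), the flow converges to the projection $\beta^*$ whenever that projection exists and is unique. This is automatic if $S\neq\emptyset$ and the extension is strictly convex. By (ii), $\beta^*\in\mathcal D$ if and only if $S\cap\mathcal D\neq\emptyset$.

### 2.2 Convergence speed near the limit

For completeness, we derive the report's two convergence speeds from Theorem 2.3. The computation is Robin's, with the two cases merged.

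Assume $\operatorname{rank}X=n$ and $S\cap\mathcal D\ne\emptyset$. Fix a norm $\|\cdot\|_*$ on $\mathbb R^d$, and set
$$K=\sup_{\|w\|_*\le1}\|(X^\top)^\dagger w\|,\qquad V_t=D_\phi(\beta^*,\beta_t),$$
$$g_t=\nabla\phi(\beta_t)-\nabla\phi(\beta^*),\qquad J_t=\langle g_t,\beta_t-\beta^*\rangle.$$
By (1), (2) and Theorem 2.3, $g_t\in\operatorname{Im}(X^\top)$ and $V_t$ decreases to $0$. For any $r>0$, the flow thus enters the set
$$\{\beta\in\mathcal D: D_\phi(\beta^*,\beta)\le r,\ \nabla\phi(\beta)-\nabla\phi(\beta^*)\in\operatorname{Im}(X^\top)\}$$
at a finite time $T$ and stays there. It suffices to check the hypotheses below on this set.

**Corollary 2.4** (Linear and sublinear speeds)**.**

*(a) If $\|g_t\|_*^2\le LJ_t$ for $t\ge T$, then $V_t\le V_T\,e^{-(t-T)/(LK^2)}$ for $t\ge T$.*

*(b) If $\|g_t\|_*\le C$ for $t\ge T$, then $V_t\le V_T\big/\big(1+V_T(t-T)/(CK)^2\big)$ for $t\ge T$.*

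*Proof.* The minimizer $\beta^*$ is interior and $X^\top$ is injective, so $X\beta^*=y$. Then (2) gives $\dot V_t=-\|X(\beta_t-\beta^*)\|^2$. Since $J_t=\langle(X^\top)^\dagger g_t,X(\beta_t-\beta^*)\rangle$, Cauchy–Schwarz gives $J_t^2\le-K^2\|g_t\|_*^2\,\dot V_t$. Moreover, $J_t=V_t+D_\phi(\beta_t,\beta^*)\ge V_t$. Hence $V_t\le-LK^2\dot V_t$ in case (a), and $V_t^2\le-C^2K^2\dot V_t$ in case (b). Integrating gives both bounds. □

Part (b) is Theorem 2.7 of the report. Part (a) is its Theorem 2.6, stated with the co-coercivity inequality that its proof uses. Lipschitz continuity of $\nabla\phi$ on the above set alone would not suffice. Indeed, take $\phi(p,q)=\frac12(p^2+(q-3p)^2)$, $X=(1\ \ 0)$, $y=0$ and $\beta_0=(1,3)$, with Euclidean norms. That Lipschitz constant is $1/\sqrt{10}$ and $K=1$, yet $V_t=\frac12e^{-2t}$.

## 3 Application: hypentropy and matrix entropy

For two-layer networks with fixed directions, Robin [2021, Thm. 3.4] obtains a mirror flow whose potential is a sum of one-dimensional hypentropies and entropies. This potential is continuous and strictly convex on $\bar{\mathcal D}$, which is a product of lines and closed half-lines. The cone $X\bar{\mathcal D}$ is finitely generated, hence closed, so $S\ne\emptyset$. Theorem 2.3 therefore gives convergence to the unique projection for all data $X$ and $y$.

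The theorem also covers curved boundaries. On positive definite matrices, $\phi(M)=\operatorname{tr}(M\log M-M)$ has gradient $\log M$. It extends to a continuous, strictly convex function on the positive semidefinite cone. Its flow thus converges to the projection whenever $F$ attains its minimum on that cone, even if the minimum is positive and every minimizer is singular.

## 4 Ablations and comparison

### 4.1 Steps that are no longer needed

The proofs of Robin [2021] and Jin and Wang [2013] start, as ours does, from a version of (2). Each then needs separate arguments for four tasks.

| Task | Robin [2021] | Jin and Wang [2013] |
|---|---|---|
| Existence of the projection | Bauschke and Borwein [1997, Thm. 3.12] | Separate variational argument |
| Boundedness | Coercivity of $D_\phi(b,\cdot)$, from Bauschke and Borwein [1997, Cor. 3.11] | Uniform convexity |
| Convergence of the whole trajectory | Decrease of the divergence from a limit point, and its continuity | Selected subsequence and a convergence criterion (Prop. 3.6) |
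| Identification of the limit | Optimality conditions inside, a conservation law at the boundary | Range condition on the dual increments |

Here all four follow from (3) with $z=b$. In particular, once every limit point is known to minimize $h$ on $S$, uniqueness of the minimizer gives convergence directly.

This also avoids two steps in the report's proof of the extended form that are not valid in general. One is compactness of the sublevel sets of $F$, which are invariant under $\ker X$. The other is the implication $\beta_k\to\beta^*\Rightarrow D_\phi(\beta^*,\beta_k)\to0$ at the boundary [Pauwels, 2023, Thm. 1].

Another route views (1) as a gradient flow in a dual variable [Berthier and Pillaud-Vivien, 2026, Prop. 3.4]. It gives convergence quickly when the dual objective has a minimizer. That requires $X\beta=y$ for some $\beta\in\mathcal D$, so it covers only the interior form.

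### 4.2 Necessity of a well-defined projection

Both examples below satisfy every hypothesis of the extended form, with $X=(1\ \ 0)$ and $\beta=(p,q)$. The qualification made in Section 1.2 therefore cannot be dropped.

**Example 4.1** (No projection)**.** Let $\mathcal D=\{p>0,\ pq>1\}$, $y=0$ and
$$\phi(p,q)=\tfrac12(p^2+q^2)-\sqrt{q-1/p}.$$
This function is strictly convex and continuous on $\bar{\mathcal D}$, and $\partial_q\phi\to-\infty$ at the boundary. For each $\gamma\in\mathbb R^2$, the coercive function $\phi-\langle\gamma,\cdot\rangle$ has a minimizer. That minimizer is interior, since raising $q$ by $\delta$ from a boundary point changes the value by $-\sqrt\delta+O(\delta)$. Hence $\nabla\phi(\mathcal D)=\mathbb R^2$. However, $F=p^2/2$ does not attain its infimum on $\bar{\mathcal D}$, so $S=P=\emptyset$.

**Example 4.2** (Many projections)**.** Let $\mathcal D=(-1,1)^2$, $y=1$, $\beta_0=0$ and
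$$\phi(p,q)=-\big((1-p^2)(1-q^2)\big)^{1/4}.$$
The function $-\phi$ is the geometric mean of the strictly concave functions $p\mapsto\sqrt{1-p^2}$ and $q\mapsto\sqrt{1-q^2}$, so $\phi$ is strictly convex on $\mathcal D$. For $|p|\ge|q|$ we have $|\partial_p\phi|\ge|p|/(2\sqrt{1-p^2})$. The symmetric bound holds for $|q|\ge|p|$, so $\phi$ is of Legendre type.

At a boundary point $x$, we have $\phi(x)=0$ and $\phi((1-\delta)x)\le-\sqrt\delta$ for $0<\delta<1$. As before, this gives $\nabla\phi(\mathcal D)=\mathbb R^2$. Here $S=\{1\}\times[-1,1]$ and $h=1$ on $S$, so $P$ is a whole segment.

## 5 Conclusion

The implicit bias of least-squares mirror flow follows from the fact that the excess loss is non-increasing and integrable. Dominated convergence then shows that, asymptotically, the flow is no farther from its initialization in Bregman divergence than any minimizer is. The argument is the same for interior and boundary limits. It requires no rank condition on $X$, no solution of $X\beta=y$, and no second derivative of $\phi$. It does use the quadratic form of the loss, and we make no claim for general convex objectives.

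## A Minor technical lemma

The following fact is known, and Berthier and Pillaud-Vivien [2026, Thm. 3.5] give a nonsmooth version.

**Lemma A.1** (Existence and uniqueness of the flow)**.** *For every $\beta_0\in\mathcal D$, equation (1) has exactly one solution on $\mathbb R_+$.*

*Proof.* Let $\Psi(u)=\nabla\phi^*(\nabla\phi(\beta_0)+X^\top u)$, a continuous map from $\mathbb R^n$ to $\mathcal D$. The solutions of (1) are exactly the curves $\beta_t=\Psi(u_t)$ with $\dot u_t=y-X\Psi(u_t)$ and $u_0=0$. Peano's theorem gives a local solution $u$.

Since $\nabla\phi^*$ is monotone, so is $u\mapsto X\Psi(u)$. The distance between two solutions is therefore non-increasing, which gives uniqueness. Finally, Lemma 2.2 applies on the interval of existence and shows that $\|\dot u_t\|^2=2F(\beta_t)\le2F(\beta_0)$. The solution cannot blow up in finite time, so it is global. □
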